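\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\post}[1]{\langle #1\rangle}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{The Limits of Securely Trading Unverifiable Information\\ with Curious Sellers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When unverifiable information is bought by peer prediction, secure computation can hide everything from the sellers except the price. This is the design of the SMind protocol of Kong, Ma and Wu. However, a seller's report decides what the price tells her about her peer. A \emph{curious} seller, who faces a later decision that depends on her peer's answers, may lie in order to learn more. We bound how far any payment function can resist this, even if a trusted center evaluates it.

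We consider $N$ independent binary questions and pricing rules that do not know the prior. Let $\sigma$ be the standard deviation of the price. Let the accuracy $Q$ be the range of the expected price over a fixed range of seller qualities, divided by $\sigma$. For hard labels and $Q\ge48$, suppose that a rule is truthful for all later decisions whose payoffs have root mean square at most $\lambda$. Then either $\lambda=O(\sigma\log(2N/Q^2))$, or the rule reveals $\Omega(Q^2)$ bits of the peer's labels to an \emph{honest} seller. Both alternatives are attained, the first up to the logarithm. At SMind's accuracy $Q=\Theta(\sqrt N)$ the bounds are tight and need only bounded payoffs: the least possible leakage jumps from $O(1)$ to $\Omega(N)$ bits as $\lambda$ grows by a constant factor. For soft labels, under all conditionally independent priors, every $\lambda>0$ already forces $\Omega(Q^2)$ bits.
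\end{abstract}

\section{Introduction}

A seller of information must be protected from her buyer, who would like to see the goods without paying. If the information is unverifiable, she must also be protected from the other sellers. Her goods are priced by comparison with theirs, and they are her competitors.

We use the running example of Kong, Ma and Wu~\cite{kmw}. A medical company buys labels for $N$ images from two hospitals, Alice and Bob. The labels may be hard (benign or malignant) or soft (a probability). The protocol of~\cite{kmw}, SMind, computes a peer prediction price by secure multi-party computation (MPC), so each hospital sees only that price. Its truthfulness and its security are proved separately. Security is proved only against sellers who follow the protocol, on the ground that the payment makes them want to follow it.

The two properties interact, however. The price measures how much Bob agrees with Alice's \emph{report}, so her report is also a query to Bob's data. Suppose that she wants to know whether Bob confirms her labels more often on one group of patients than on another. The honest price says little about this. If she inverts her labels on one group, it says a good deal. She loses some money and gains some knowledge, and no cryptography is broken.

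It is natural to hope that a better payment function removes this temptation. We ask for three properties.

\begin{description}
\item[Curiosity-proof] Honest reporting stays optimal for a seller who has a stake of at most $\lambda$ in a later decision about her peer's labels. The stake is the largest root mean square payoff of any of her actions.
\item[Accurate] The price reflects quality rather than luck. Its standard deviation $\sigma$ is small compared with the gap $\gamma$ between the expected prices of good and mediocre labels. We write $Q=\gamma/\sigma$.
\item[Secure] An honest seller learns only a small amount $L$ of information about her peer's labels.
\end{description}

There are two simple approaches. One can \emph{add noise} to the price. For hard labels, with a small correction to the payment, this tolerates a stake of order $\sigma$ and leaks $O(Q^2/N)$ bits. Or one can \emph{open a sample} of about $Q^2$ labels and price those in the clear. This tolerates every stake, since what Alice sees no longer depends on what she says, but it leaks the sample.

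Our main theorem says that, for binary questions and rules that do not know the prior, there is almost nothing between these two. Once $Q\ge48$, a hard-label rule that tolerates a stake above $C\sigma\ln(2N/Q^2)$ must leak $\Omega(Q^2)$ bits. Above this threshold, neither MPC nor a trusted center improves on the open sample by more than a constant factor. For soft labels, if the rule must work for all conditionally independent priors, the threshold is zero.

Table~\ref{tab} shows the case $Q=\Theta(\sqrt N)$, which is the accuracy of SMind. Here the bounds match, and the failure of truthfulness is not marginal. If the rule leaks less than a small constant times $N$, then some seller whose stake equals $\gamma$ gains $\Omega(\gamma)$ by lying.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Rule & Tolerated stake & Leakage\\
\midrule
SMind's exact price & $O(1/N)$ & $O(\log N)$\\
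Noisy price & $\Theta(1/\sqrt N)$ & $O(1)$\\
Open sample & unlimited & $\Theta(N)$\\
\midrule
Any rule & at least $C/\sqrt N$, for a large constant $C$ & $\Omega(N)$\\
\bottomrule
\end{tabular}
\caption{Hard binary labels, with $\gamma=\Theta(1)$ and $Q=\Theta(\sqrt N)$.}\label{tab}
\end{table}

The main difficulty is that a rule may show Alice anything in addition to her price. It might hand her a little information about Bob for free, tailored to her report, so that what she could learn by lying is worth less. To exclude every such design, we prove an inequality for convex functions under sign flips (Lemma~\ref{lem:flip}). It turns any view that is accurate but leaks little into a decision problem that rewards a lie.

\subsection{Road map}
Earlier work is reviewed in Section~\ref{sec:related}, and notation is fixed in Section~\ref{sec:prelim}. Section~\ref{sec:model} contains the model, the two matching rules and the main theorem, which we prove in Section~\ref{sec:proof}. Section~\ref{sec:ext} carries the lower bounds over to many sellers. Section~\ref{sec:conclusion} lists what remains open.

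\section{Related work}\label{sec:related}

\paragraph{Peer prediction} SMind takes its payments from multi-task peer prediction~\cite{dg,safp,ks}. Later work gives dominant truthfulness with finitely many tasks~\cite{dmi}, sharp bounds on the number of tasks~\cite{kong26}, and an analysis of reports that depend on the whole batch~\cite{fro}. In these works, as in~\cite{kmw}, an agent has no use for what her payment tells her. Our results therefore do not contradict the security theorem of~\cite{kmw}. They limit how far it can be strengthened.

\paragraph{False inputs to secure computation} Agents who choose their inputs in order to learn appear in non-cooperative computation~\cite{st}. The closest work on our attack is by Ah-Fat and Huth~\cite{ah}. They study a party who substitutes her MPC input to increase the leakage of the output, and they optimize a randomization of the output against her. Their inputs are independent and there are no payments. We ask when a payment can deter the substitution, and we prove lower bounds for all rules. Comparing views by their value in decision problems goes back to Blackwell~\cite{bl}.

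\paragraph{Information in the utility function} Chen et al.~\cite{cckmv} and Ghosh et al.~\cite{glrs} design truthful mechanisms for agents who dislike revealing their \emph{own} data, the latter with peer prediction. Our noisy rule follows their plan: Laplace noise~\cite{dmns} makes the informational effect of a lie smaller than its direct cost. Dworczak~\cite{dw} shows that truthfulness for all aftermarkets restricts how disclosure may depend on an agent's report. Our soft-label argument is a rigidity statement in a similar spirit.

\paragraph{Communication complexity} The closest lower bound is due to Hadar, Liu, Polyanskiy and Shayevitz~\cite{hlps}. They show that two parties must exchange $\Omega(Q^2)$ bits to estimate a correlation within $1/Q$, and their method also bounds the information revealed. It requires each message to be computed from one party's data and the earlier messages. It fails for a trusted center, as the noisy price shows. We prove that incentives restore the bound when no such structure is present, and we locate the stake at which this happens. We borrow from~\cite{hlps} the idea of conditioning on auxiliary randomness to reduce to zero correlation. The last step of our soft-label proof is essentially their one-way bound.

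\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and standard tools}
For $T\subseteq[N]$, the map $\tau_T$ changes the signs of the coordinates in $T$, and $\tau_t=\tau_{\{t\}}$. We write $\|\cdot\|$ for the Euclidean norm of a vector and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Information is measured in nats. We use three standard facts.
\begin{description}
\item[Pinsker] A sign with mean $a$ has divergence at least $a^2/2$ from a uniform sign.
\item[Bounded differences] Let $F$ be a function of $N$ independent variables that changes by at most $c$ when one of them changes. Then $\Var F\le Nc^2/4$ and $\E e^{\theta(F-\E F)}\le e^{\theta^2Nc^2/8}$.
\item[Fourth moments] If $Y_i$ are independent, centered and bounded by $2$, then $\|\sum a_iY_i\|_4=O(\|a\|)$. If $X$ is a sum of independent symmetric $\{0,\pm1\}$ variables and $n\ge\max(1,\Var X)$, then $\|X^2/n\|_2\le2$.
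\end{description}

\subsection{Peer prediction}
Hard labels are signs. A soft label is the posterior mean of a $\pm1$ ground truth. Define the sample covariance
\[
\cov(a,b)=\frac1{N(N-1)}\sum_{i<j}(a_i-a_j)(b_i-b_j)=\frac1{N-1}\sum_i(a_i-\bar a)b_i .
\]
For binary questions, SMind's hard-label payment is $\frac12\cov(\hat x,\hat y)$. With a uniform ground truth, its soft-label payment is $2\cov(a,b)-\frac1{N(N-1)}\sum_{i\ne j}a_i^2b_j^2$. We omit the scale and the additive constant that the traders may choose. Comparing term by term gives
\begin{equation}\label{eq:cov}
\cov(\hat x,x)\le\cov(x,x)\qquad\text{for all }x,\hat x\in\{\pm1\}^N.
\end{equation}

\section{Curiosity-proof, Accurate, and Secure Pricing}\label{sec:model}

\subsection{Model and setting}
There are $N\ge2$ questions. Alice and Bob receive signal vectors $x$ and $y$, where the pairs $(x_t,y_t)$ are drawn independently from a prior that both know. We index the questions in the order in which Alice sees them.

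\begin{definition}[Pricing rule]
A pricing rule takes the two reports and gives each seller a random view, which includes her price. Expected prices are finite for all reports. We write $Z$ for Alice's view and $\pi$ for her price.
\end{definition}

The law of the view may be any function of the two reports. The buyer's shuffle of the questions is part of the rule's randomness. For a cryptographic protocol, the pricing rule is its ideal functionality.

\paragraph{Admissible priors} For hard labels, the signals are the honest reports. A prior is \emph{admissible} if both labels occur for each seller, $\Pr[y_t=1\mid x_t=1]-\Pr[y_t=1\mid x_t=-1]\ge1/4$, and the same holds with the sellers exchanged. For soft labels, reports lie in $(-1,1)^N$. A prior is \emph{admissible} if the ground truth is uniform, the signals take finitely many values and are independent given the ground truth, and no signal reveals the ground truth with certainty.

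\paragraph{Benchmark priors} For $\rho\in[1/4,3/4]$, let $P_\rho$ make $x_t,y_t$ uniform signs with $\E x_ty_t=\rho$. For soft labels, we realize $P_\rho$ by giving $y_t$ correlation $7/8$ and $x_t$ correlation $8\rho/7$ with the ground truth. The honest soft reports are then $\frac87\rho x$ and $\frac78y$. All benchmark priors are admissible.

\subsection{Design goals: curiosity-proof, accurate, and secure}
After the trade, Alice chooses an action whose payoff depends on Bob's answers. A \emph{menu} is a nonempty compact set $\mathcal U$ of payoff functions $u(y)$. Given $x$, it has \emph{stake at most $\lambda$} if $\E[u(y)^2\mid x]\le\lambda^2$ for all $u\in\mathcal U$. It is \emph{bounded by $\lambda$} if $|u|\le\lambda$ for all $u\in\mathcal U$, which is a stronger condition. When Bob is honest and Alice's report produces the view $Z$, the \emph{value} of the menu is
\[
\E\Big[\max_{u\in\mathcal U}\E[u(y)\mid x,Z]\;\Big|\;x\Big].
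\]
Her utility is her expected price plus this value. The \emph{profit} of a lie is its utility minus the utility of the honest report.

\begin{definition}[Curiosity-proof]
A rule is $\lambda$-curiosity-proof on a class of priors if no lie by either seller has positive profit, for any prior in the class, any realization of her signals and any menu of stake at most $\lambda$.
\end{definition}

The case $\lambda=0$ says only that honesty is an equilibrium.

\begin{definition}[Accuracy and leakage]
Let both sellers be honest, let $V(\rho)$ be Alice's expected price under $P_\rho$, and let $\rho$ range over $[1/4,3/4]$. Put
\[
\gamma=\sup V-\inf V,\qquad \sigma^2=\sup_\rho\Var_\rho\pi,\qquad Q=\gamma/\sigma,\qquad L=\sup_\rho I_\rho(y;Z\mid x).
\]
\end{definition}

We consider rules with $0<\gamma,\sigma<\infty$. Every hard-label rule has $Q\le\sqrt N$ (Lemma~\ref{lem:basic}). By bounded differences, SMind attains this order. Its payments offer little protection against curiosity.

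\begin{example}[Hard labels in SMind]\normalfont
Let Alice win $\lambda$ if she names $\cov(\tau_1x,y)$. By reporting $\tau_1x$ she wins surely, and under $P_\rho$ she loses $\rho/N$ in price on average. Now let her be honest, and even tell her the sums of $y$ over $\{i:x_i=x_1\}$ and over its complement. These determine her price. Given them, naming $\cov(\tau_1x,y)$ amounts to guessing $y_1$. By exchangeability and the law of large numbers, she succeeds with probability $(1+\rho)/2+o(1)\le7/8+o(1)$. So a stake of $10/N$ makes the lie profitable for large $N$.
\end{example}

\begin{example}[Soft labels in SMind]\normalfont
Under $P_\rho$, a report $a$ reveals $\cov(a,y)$. For generic $a$, this number determines $y$ unless $y$ is constant. So with exact arithmetic, an arbitrarily small lie reveals all of Bob's labels, except in that one case, at an arbitrarily small cost.
\end{example}

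\subsection{Two rules, assumptions, and the main theorem}
\begin{description}
\item[Noisy price] Fix $\eta\in[N^{-1/2},1]$ and draw $\xi$ with density $e^{-|z|/\eta}/(2\eta)$. The sellers see only their common price. For hard labels it is
\[
\tfrac12\cov(\hat x,\hat y)-\tfrac1{32}\big(\cov(\hat x,\hat x)+\cov(\hat y,\hat y)\big)+\xi .
\]
For soft labels it is $\frac1N\sum_t\ln(1+a_tb_t)+\xi$, which uses the common ground score of~\cite{ks}.
\item[Open sample] Fix $2\le m\le N$. After the reports are made, draw $m$ distinct questions uniformly and show both sellers both reports on them. Pay $\frac12\cov(\hat x,\hat y)$ computed on the sample for hard labels, and the sample mean of $\ln(1+a_tb_t)$ for soft labels.
\end{description}

We record two assumptions that are built into the model.

\begin{assumption}\label{as:prior}
The pricing rule does not depend on the prior.
\end{assumption}
A rule that knew $\rho$ could pay for quality without looking at the reports.

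\begin{assumption}\label{as:bayes}
Sellers are risk neutral and make optimal use of their views.
\end{assumption}
The lower bounds use no attack on the protocol itself. Alice runs it faithfully on a false input.

\begin{theorem}[Main Theorem]\label{thm}
For binary questions, under Assumptions~\ref{as:prior} and~\ref{as:bayes}, the following hold.
\begin{enumerate}
\item \textbf{Hard labels.} If a rule with $Q\ge48$ is $\lambda$-curiosity-proof on the benchmark priors, then
\[
L\ge Q^2/4608\qquad\text{or}\qquad\lambda\le C\sigma\ln(2N/Q^2),
\]
where $C$ is an absolute constant.
\item \textbf{Hard labels at SMind's accuracy.} For every $K\ge1$ there is $c>0$ with the following property. Let a rule have $Q\ge\sqrt N/K$ and $L\le cN$, and let $\gamma/(c\sqrt N)\le\lambda\le\gamma$. Then for some benchmark prior, some $x$ and some menu bounded by $\lambda$, a lie has profit at least $c\lambda^2/\gamma$.
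\item \textbf{Soft labels.} If a rule is $\lambda$-curiosity-proof on all admissible priors for some $\lambda>0$, then $L\ge Q^2/8$. This remains true if only menus bounded by $\lambda$ are considered.
\item \textbf{Matching rules.} On all admissible priors, hard or soft, the open sample is $\lambda$-curiosity-proof for every $\lambda$. It has $Q=\Omega(\sqrt m)$ and $L\le m\ln2$. The noisy price is $0$-curiosity-proof on these priors, with $Q=\Theta(1/\eta)$ and $L=O(Q^2/N)$. For hard labels it is $\lambda$-curiosity-proof for some $\lambda=\Omega(\sigma)$, and at any stake $\lambda$ every lie has profit $O\big(\frac{Q^2}{N}\cdot\frac{\lambda^2}{\gamma}\big)$.
\end{enumerate}
\end{theorem}

\section{Proof of Main Theorem}\label{sec:proof}

We summarize Alice's view by a vector $\ell$ of posterior biases, one for each question. Security makes $\|\ell\|$ small, and accuracy makes $|\sum_t\ell_t|$ large. So the coordinates of $\ell$ must tend to share a sign. A lie on question $t$ reverses the sign of $\ell_t$ in distribution, and we construct menus that reward this reversal.

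\subsection{What a lie is worth}
Fix a hard-label rule. We generate $P_\rho$ as follows. Draw $x$ uniformly. Independently, put each question into a set $U$ with probability $1/4$. Draw independent signs $w_t$, uniform for $t\in U$ and with mean $4\rho/3$ for $t\notin U$. Set $y_t=x_tw_t$. Define the \emph{hint} $H$ and the \emph{secret} $\omega$ by
\[
H=\big(U,(w_t)_{t\notin U}\big),\qquad \omega_t=w_t\mathbf 1[t\in U].
\]
Alice never receives the hint. It is only a device for the proof. For the honest view $Z$, write
\[
\post g=\E[g(\omega)\mid x,H,Z],\qquad \ell_t=\post{\omega_t},\qquad s=\sum_t\ell_t .
\]
Given $(x,H)$, the signs $(\omega_t)_{t\in U}$ are uniform for every $\rho$. Hence $\post g$, as a function of $(x,H,Z)$, does not depend on $\rho$.

If each question $t$ is given its own correlation $\rho_t$, the expectation of any $h(x,Z)$ is affine in each $\rho_t$. Let $\partial_t$ denote its slope at $\rho_1=\dots=\rho_N=\rho$, so that $\frac d{d\rho}=\sum_t\partial_t$.

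\begin{lemma}\label{lem:basic}
Under $P_\rho$ we have $\E s^2\le N/4$ and $\E\|\ell\|^2\le2I_\rho(y;Z\mid x)$. For every integrable $h(x,Z)$,
\[
\tfrac d{d\rho}\E h=4\E[hs].
\]
In particular, $|V'(\rho)|\le4\sqrt{\Var_\rho\pi}\,\|s\|_2$ and $Q\le\sqrt N$.
\end{lemma}

\begin{proof}
Jensen's inequality gives $\E s^2\le\E(\sum\omega_t)^2=N/4$. The $\omega_t$ are independent given $(x,H)$, so Pinsker's inequality gives
\[
\tfrac12\E\|\ell\|^2\le\sum_tI(\omega_t;Z\mid x,H)\le I(\omega;Z\mid x,H)\le I(\omega,H;Z\mid x)=I(y;Z\mid x).
\]
Given $w_t$, the event $t\in U$ is independent of $(x,Z)$. Therefore
\[
\partial_t\E h=\tfrac12\big(\E[h\mid w_t=1]-\E[h\mid w_t=-1]\big)=4\E[h\omega_t]=4\E[h\ell_t].
\]
Sum over $t$. Since $\E s=0$, Cauchy--Schwarz gives the bound on $V'$. Thus $|V'|\le2\sigma\sqrt N$ on an interval of length $1/2$.
\end{proof}

Let $\G$ be a nonempty compact family of functions of $\omega$, and put $\Gamma_\rho(\G)=\E_\rho\max_{g\in\G}\post g$. The \emph{menu of $\G$} has one action for each map $H\mapsto g_H\in\G$, with payoff
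\[
u(y)=\E_\rho[g_H(\omega)\mid x,y].
\]
If $|g|\le\lambda$ for all $g\in\G$, this menu is bounded by $\lambda$. If $\E[g(\omega)^2\mid H]\le\lambda^2$ for all $g$ and $H$, it has stake at most $\lambda$, by Jensen's inequality. We write $\G\tau_T=\{g\circ\tau_T:g\in\G\}$.

\begin{lemma}\label{lem:lie}
The following statements hold under $P_\rho$, on average over $x$.
\begin{enumerate}
\item[(a)] Take the menu of $\{|\omega_t|\,g(\tau_t\omega):g\in\G\}$. The lie $\tau_tx$ raises its value by $\Gamma_\rho(\G)-\Gamma_\rho(\G\tau_t)$ and lowers the price by $2\rho\,\partial_tV$.
\item[(b)] Let $T$ contain each question independently with probability $\varepsilon$, and let $\rho'=(1-2\varepsilon)\rho\ge1/4$. Let $\G_T$ be families that, on secrets with support $U$, depend on $T$ only through $T\cap U$. Take the menu of $\G_T\tau_T$. On average over $T$, the lie $\tau_Tx$ raises its value by $\E_T[\Gamma_{\rho'}(\G_T)-\Gamma_\rho(\G_T\tau_T)]$ and lowers the price by $V(\rho)-V(\rho')$.
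\end{enumerate}
\end{lemma}

\begin{proof}
Fix $T$ and let $Z'$ be the view after the report $x'=\tau_Tx$. Given $(x,y)$, this view is independent of $(H,\omega)$. So in the menu of any family $\mathcal F$, an action has conditional payoff
\[
\E[u(y)\mid x,Z']=\sum_h\Pr[H=h\mid x,Z']\;\E[g_h(\omega)\mid x,H=h,Z'].
\]
Each $g_h$ can be optimized separately. The average value is therefore $\E\max_{g\in\mathcal F}\E[g(\omega)\mid x,H,Z']$. For the honest report, this is $\Gamma_\rho(\mathcal F)$.

Let $H'$ and $\omega'=\tau_T\omega$ be the hint and the secret formed from $w'=\tau_Tw$. Then $y_t=x'_tw'_t$, and $\omega'$ is uniform on $U$ given $(x',H')$. Hence $\E[g(\tau_T\omega)\mid x,H,Z']$ is the function $\post g$ evaluated at $(x',H',Z')$.

For (a), condition on $t\in U$. Then $(x',H',Z')$ has the law of $(x,H,Z)$, so the value rises by
\[
\E\Big[\mathbf 1[t\in U]\Big(\max_{g\in\G}\post g-\max_{g\in\G}\post{g\circ\tau_t}\Big)\Big].
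\]
The indicator can be dropped, because $\tau_t\omega=\omega$ when $t\notin U$. In the law of the reports, the lie replaces $\rho_t$ by $-\rho_t$. This gives the loss in price.

For (b), condition on $U$ and $T\cap U$, and average over $T\setminus U$. The signs $w'_t$ outside $U$ are then independent with mean $4\rho'/3$. So $(x',H',Z')$ has the law of the honest $(x,H,Z)$ given $U$ under $P_{\rho'}$. Both claims follow.
\end{proof}

\subsection{Hard labels: proof of part 1}
An \emph{envelope of size $a$} is a function $\ell\mapsto\max_{(c,v)\in A}(c+v\cdot\ell)$, where $A$ is a nonempty compact subset of the centered ball of radius $a$ in $\mathbb R^{1+N}$. Envelopes are the values of menus of linear bets.

\begin{lemma}[Sign-flip inequality]\label{lem:flip}
Let $k\in[N]$ and $J=1+\lceil\log_4(N/k)\rceil$. There are envelopes $\Psi_1,\dots,\Psi_N$ of size $C_0J$, with $C_0$ an absolute constant, such that every $\ell\in[-1,1]^N$ satisfies
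\[
\sum_t\big(\Psi_t(\ell)-\Psi_t(\tau_t\ell)\big)\ \ge\ 2\Big|\sum_t\ell_t\Big|-4\|\ell\|-2\sqrt k .
\]
\end{lemma}

We would like to use $\ell_t$ times a smoothed sign of $\sum_i\ell_i$, but its Lipschitz constant can be large. So we cut $\ell$ into layers by magnitude. Each layer is multiplied by a smoothed sign that depends only on that layer and the ones above it.

\begin{proof}
Say that a function on $[-1,1]^N$ has \emph{cost $a$} if it is a difference of two envelopes of size $a$. Sizes add under sums, so costs do too. We need a quantitative form of a familiar closure property of differences of convex functions~\cite{har}.

\begin{claim}\label{cl:cost}
If $F_1,\dots,F_n$ have cost $a$ and $D\subseteq[-M,M]^n$ is nonempty and compact, then $\max_{d\in D}\sum_id_iF_i$ has cost $2nMa$.
\end{claim}

To see this, write $F_i=E_i-E_i'$ with envelopes of size $a$. The function equals
\[
\max_{d\in D}\sum_i\big((M+d_i)E_i+(M-d_i)E'_i\big)\;-\;M\sum_i(E_i+E'_i),
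\]
and both terms are envelopes of size $2nMa$.

\emph{The layers.} Let $k_j=4^{j-1}k$, so that $k_j<N$ for $j<J$ and $k_J\ge N$. Put $r_0=1$ and $r_J=0$. For $0<j<J$, let $r_j$ be the mean of the $k_j$ largest numbers among $|\ell_1|,\dots,|\ell_N|$. The sequence $r_j$ is nonincreasing. Define
\[
\theta_{t,j}=\sign(\ell_t)(|\ell_t|-r_j)_+,\qquad M_j=\sum_t\theta_{t,j},\qquad R=\|\ell\|+\sqrt k,\qquad\Phi_j=\sqrt{M_j^2+R^2}.
\]
Thus $M_0=0$ and $M_J=\sum_t\ell_t$. For $1\le j\le J$, define
\[
b_{t,j}=\theta_{t,j}-\theta_{t,j-1},\qquad \psi_j=\frac{M_j+M_{j-1}}{\Phi_j+\Phi_{j-1}},\qquad G_t=\sum_{j=1}^Jb_{t,j}\psi_j .
\]

\emph{The inequality for $G_t$.} Since $(M_j-M_{j-1})\psi_j=\Phi_j-\Phi_{j-1}$, we have
\[
\sum_tG_t(\ell)=\Phi_J-\Phi_0\ge\Big|\sum_t\ell_t\Big|-R .
\]
The flip $\tau_t$ fixes $R$ and every $r_j$. It negates $b_{t,j}$ and moves every $M_j$ by at most $2|\ell_t|$. Now $\psi_j$ is the average, between $M_{j-1}$ and $M_j$, of the derivative of $z\mapsto\sqrt{z^2+R^2}$. That derivative is $1/R$-Lipschitz, so $\psi_j$ moves by at most $2|\ell_t|/R$. Also $\sum_j|b_{t,j}|=|\ell_t|$. Hence $-G_t(\tau_t\ell)\ge G_t(\ell)-2\ell_t^2/R$, and
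\begin{equation}\label{eq:G}
\sum_t\big(G_t(\ell)-G_t(\tau_t\ell)\big)\ge2\Big|\sum_t\ell_t\Big|-2R-\frac{2\|\ell\|^2}R\ge2\Big|\sum_t\ell_t\Big|-4\|\ell\|-2\sqrt k .
\end{equation}

\emph{The cost of $G_t$.} Let $0<j<J$. The function $\sqrt{k_j}\,r_j$ is an envelope of size $1$, and at most $k_j$ of the $|\ell_i|$ exceed $r_j$. So for either choice of sign,
\[
\frac{\sum_i(\pm\ell_i-r_j)_+}{\sqrt{k_j}}+\sqrt{k_j}\,r_j
=\max_{|T|\le k_j}\Big(\frac{\pm\sum_{i\in T}\ell_i}{\sqrt{k_j}}+\Big(1-\frac{|T|}{k_j}\Big)\sqrt{k_j}\,r_j\Big).
\]
The right side is an envelope of size $2$. Subtracting the two identities shows that $M_j/\sqrt{k_j}$ has cost $2$. The function $M_J/\sqrt{k_J}$ is linear of norm at most $1$, and each $R/\sqrt{k_j}$ is an envelope of size $2$.

Now fix $t$ and $1\le j\le J$, and put
\[
b=b_{t,j},\qquad p=(M_j+M_{j-1})/\sqrt{k_j},\qquad q=(\Phi_j+\Phi_{j-1})/\sqrt{k_j}.
\]
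All three have cost $O(1)$. For $p$ this was just shown. For $q$, apply Claim~\ref{cl:cost} with $D$ the unit disc. For $b$, apply it to each term of $\theta_{t,i}=(\ell_t-r_i)_+-(-\ell_t-r_i)_+$.

Clearly $|p|\le q$. We also have $|b|\le r_{j-1}\le2R/\sqrt{k_j}\le q$. Here the middle inequality follows from $R\ge\sqrt k$ when $j=1$, and from $r_{j-1}\le\|\ell\|/\sqrt{k_{j-1}}$ otherwise. Therefore
\[
b\psi_j=\frac{(p+b)^2}{4q}-\frac{(p-b)^2}{4q},\qquad\frac{(p\pm b)^2}q=\max_{|d|\le2}\big(2d(p\pm b)-d^2q\big).
\]
By Claim~\ref{cl:cost}, $b\psi_j$ has cost $O(1)$. So $G_t=E_t-E'_t$ for envelopes of size $O(J)$.

Finally, set $\Psi_t=E_t+E'_t\circ\tau_t$. Then $\Psi_t-\Psi_t\circ\tau_t=G_t-G_t\circ\tau_t$, and \eqref{eq:G} finishes the proof.
\end{proof}

\begin{proof}[Proof of part 1]
Lemma~\ref{lem:lie}(a) with $\G=\{0\}$ gives $\partial_tV\ge0$. So $V$ is nondecreasing and $\int V'=\gamma$. All integrals here are over $\rho\in[1/4,3/4]$.

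We first show that accuracy makes $|s|$ large. Let $\phi(z)=z/\sqrt{1+z^2}$ and $A(\rho)=\E_\rho\,\phi\big((\pi-V(\rho))/\sigma\big)$. The derivative $\phi'(z)=(1+z^2)^{-3/2}$ is convex and decreasing as a function of $z^2$. So Jensen's inequality gives $\E\phi'\ge2^{-3/2}>1/3$. By Lemma~\ref{lem:basic},
\[
A'=4\E[\phi s]-\frac{V'}\sigma\E\phi'\le4\E|s|-\frac{V'}{3\sigma}.
\]
Since $|A|\le1$, integration gives
\begin{equation}\label{eq:s}
\int2\E|s|\ge Q/6-1 .
\end{equation}

Next we use curiosity-proofness. Take $k=\lfloor(Q/48)^2\rfloor\in[N]$, so that $J=O(\ln(2N/Q^2))$. Let $A_t$ be the set that defines $\Psi_t$, and let
\[
\G_t=\Big\{\omega\mapsto\frac\lambda{C_0J}(c+v\cdot\omega):(c,v)\in A_t\Big\}.
\]
We have $\E[(c+v\cdot\omega)^2\mid H]\le c^2+\|v\|^2$. So the menu in Lemma~\ref{lem:lie}(a) has stake at most $\lambda$, and
\[
\frac\lambda{C_0J}\,\E\big[\Psi_t(\ell)-\Psi_t(\tau_t\ell)\big]\le2\rho\,\partial_tV .
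\]
Sum over $t$ and integrate. By Lemma~\ref{lem:flip}, inequality~\eqref{eq:s} and $\E\|\ell\|\le\sqrt{2L}$,
\[
\frac\lambda{C_0J}\Big(\frac Q6-1-2\sqrt{2L}-\sqrt k\Big)\le\frac32\gamma .
\]
If $L<Q^2/4608$, the bracket is at least $Q/6-Q/48-Q/24-Q/48=Q/12$. Hence $\lambda\le18C_0J\sigma$.
\end{proof}

\subsection{Bounded payoffs and large profits: proof of part 2}
Now Alice inverts a random set $T$ of density $\varepsilon\in[1/N,1/4]$. Her decision compares Bob's agreement inside and outside $T$. Let $[z]_B$ denote $z$ clipped to $[-B,B]$, so that $|z-[z]_B|\le z^2/B$. Define
\[
f_T(\omega)=\Big[\frac{\sum_{t\notin T}\omega_t}{\sqrt N}\Big]_B,\qquad g_T(\omega)=\Big[\frac{\sum_{t\in T}\omega_t}{\sqrt{\varepsilon N}}\Big]_B .
\]
In this subsection, expectations and norms include the choice of $T$.

\begin{lemma}\label{lem:block}
Under every $P_\rho$,
\[
\E\big[\post{f_T}\post{g_T}\big]\ge\sqrt\varepsilon\Big(\frac{\E s^2}N-\frac7B-\sqrt{\varepsilon+2L/N}\Big).
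\]
\end{lemma}

\begin{proof}
Let $S=\sum_t\omega_t$ and $\varphi=\post{f_\emptyset}$. Conditional expectation contracts the $L^2$ norm. Together with the fourth moment bound, this gives
\[
\|\varphi\|_2\le1,\qquad\|\varphi-s/\sqrt N\|_2\le2/B,\qquad\|\post{f_T}-\varphi\|_2\le\sqrt\varepsilon .
\]
By Lemma~\ref{lem:basic},
\[
\E\Big(\sum_{t\in T}\ell_t\Big)^2=\varepsilon^2\E s^2+\varepsilon(1-\varepsilon)\E\|\ell\|^2\le\varepsilon^2N+2\varepsilon L .
\]
The clipping in $g_T$ changes it by at most $2/B$ in $L^2$. So $\|\post{g_T}\|_2\le\sqrt{\varepsilon+2L/N}+2/B$, and
\begin{equation}\label{eq:block}
\E\big[\post{f_T}\post{g_T}\big]\ge\E[\varphi\,g_T(\omega)]-\sqrt\varepsilon\big(\sqrt{\varepsilon+2L/N}+2/B\big).
\end{equation}

Since $\varphi$ does not depend on $T$, we may average $g_T(\omega)$ over $T$ with $\omega$ fixed. Set aside $|S|$ coordinates that have the sign of $S$. The other coordinates contain equally many $+1$ and $-1$ entries. Write $\sum_{t\in T}\omega_t/\sqrt{\varepsilon N}=X+D$, where $D$ comes from the coordinates set aside. Then $X$ and $D$ are independent, $X$ is symmetric with $\E_TX^2\le1$, and $D$ has constant sign, with
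\[
\E_TD=\sqrt\varepsilon\,S/\sqrt N,\qquad\E_TD^2\le|S|/N+\varepsilon S^2/N .
\]
We have $\E_T[X]_B=0$ and
\[
\big|[X+D]_B-[X]_B-D\big|\le|D|\,\mathbf 1\big[|X|+|D|>B\big]\le|D|(|X|+|D|)/B .
\]
It follows that
\[
\Big|\E_Tg_T(\omega)-\frac{\sqrt\varepsilon S}{\sqrt N}\Big|\le\frac1B\Big(\frac{\sqrt\varepsilon|S|}{\sqrt N}+\frac{|S|}N+\frac{\varepsilon S^2}N\Big).
\]
The right side has $L^2$ norm at most $(\sqrt\varepsilon+N^{-1/2}+2\varepsilon)/B\le3\sqrt\varepsilon/B$. Finally, $\E[\varphi S]/\sqrt N=\E[\varphi s]/\sqrt N\ge\E s^2/N-2/B$. Substitute these bounds in \eqref{eq:block}.
\end{proof}

\begin{proof}[Proof of part 2]
Let $\G_T=\big\{\frac\lambda{12B^2}\big(2a(f_T+g_T)-a^2\big):|a|\le2B\big\}$. Its members are bounded by $\lambda$. Put
\[
A^\pm(\rho)=\E_\rho\big(\post{f_T}\pm\post{g_T}\big)^2\in[0,4B^2].
\]
The flip $\tau_T$ fixes $f_T$ and negates $g_T$. So by Lemma~\ref{lem:lie}(b), the average profit of the lie $\tau_Tx$ is
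\[
\Pi(\rho)=\frac\lambda{12B^2}\big(A^+(\rho')-A^-(\rho)\big)-\big(V(\rho)-V(\rho')\big),\qquad\rho'=(1-2\varepsilon)\rho .
\]

To compare $\rho'$ with $\rho$, we integrate against $d\nu=d\rho/\rho$ over $I=\{\rho\le3/4:\rho'\ge1/4\}$. Note that $0<\nu(I)<2$. In the variable $\ln\rho$, the map $\rho\mapsto\rho'$ is a shift by $-\ln(1-2\varepsilon)\le4\varepsilon$. Hence every bounded measurable $h$ on $[1/4,3/4]$ satisfies
\[
\Big|\int_I\big(h(\rho)-h(\rho')\big)d\nu\Big|\le4\varepsilon(\sup h-\inf h).
\]
By Lemma~\ref{lem:basic} and Cauchy--Schwarz,
\[
\int_{1/4}^{3/4}\frac{\E s^2}N\,d\nu\ge\int_{1/4}^{3/4}\frac{V'(\rho)^2}{16\sigma^2N}\,d\rho\ge\frac{Q^2}{8N}\ge\frac1{8K^2}.
\]
Restricting this integral to $I$ loses at most $4\varepsilon$. Since $A^+-A^-=4\E[\post{f_T}\post{g_T}]$, Lemma~\ref{lem:block} gives
\[
\int_I\big(A^+(\rho')-A^-(\rho)\big)d\nu\ge4\sqrt\varepsilon\Big(\frac1{8K^2}-4\varepsilon-\frac{14}B-2\sqrt{\varepsilon+2L/N}\Big)-16B^2\varepsilon .
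\]
Choose $B=448K^2$. There is $c_1=c_1(K)\in(0,1/4]$ such that the right side is at least $\sqrt\varepsilon/(4K^2)$ whenever $\varepsilon\le c_1$ and $L/N\le c_1$. With $c_2=1/(48B^2K^2)$, we get
\[
\int_I\Pi\,d\nu\ge c_2\lambda\sqrt\varepsilon-4\gamma\varepsilon .
\]
Let $c_3=\min(c_2/8,\sqrt{c_1})$ and $c=\min(c_1,c_3,c_2c_3/4)$, and choose $\sqrt\varepsilon=c_3\lambda/\gamma$. The range of $\lambda$ ensures that $1/N\le\varepsilon\le c_1$. The integral is then at least $c_2c_3\lambda^2/(2\gamma)$. So some $\rho$, $T$ and $x$ give profit at least $c\lambda^2/\gamma$.
\end{proof}

\subsection{Soft labels: proof of part 3}
Keep Bob's signal as in the benchmark priors. For $p\in[-3/4,3/4]^N$, say that Alice has \emph{type $p$} if her honest report is $\frac87p$. We also call this ``the report $p$''. Given her type, the $y_t$ are independent with means $p_t$.

Every such type occurs under some admissible prior. On each question, tell Alice a number $q$ drawn uniformly from $\{|p_1|,\dots,|p_N|\}$, and a sign whose correlation with the ground truth is $8q/7$.

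\begin{lemma}\label{lem:rigid}
Under the hypothesis of part 3, every menu has the same value after all reports $p\in[-3/4,3/4]^N$, whatever the distribution of $y$.
\end{lemma}

\begin{proof}
We may absorb the distribution of $y$ into the payoffs and rescale. So it suffices to treat a menu $\mathcal U$ bounded by $1$, with $y$ uniform. Let $W(p)$ be its value after the report $p$. Let $F(p';p)$ be the expected price when type $p$ reports $p'$.

Give type $p$ the payoffs $\lambda8^{-N}u(y)/\Pr[y\mid p]$ for $u\in\mathcal U$. They are bounded by $\lambda$, since $\Pr[y\mid p]\ge8^{-N}$. After the report $p'$, this menu has value $\lambda4^{-N}W(p')$. Hence
\[
\lambda4^{-N}\big(W(p')-W(p)\big)\le F(p;p)-F(p';p).
\]
The right side is nonnegative, as the zero menu shows.

Restrict $p$ and $p'$ to a line parallel to axis $t$. On this line, $F(p';p)$ is affine in $p_t$, with some slope $\kappa(p')$. Bounding each of the two losses by their sum gives
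\[
\lambda4^{-N}|W(p')-W(p)|\le(p_t-p'_t)\big(\kappa(p)-\kappa(p')\big).
\]
Split the segment from $p$ to $p'$ into $n$ equal parts and apply this to each part. The right sides telescope to $(p_t-p'_t)(\kappa(p)-\kappa(p'))/n$, which tends to zero. So $W$ is constant along every axis-parallel line, and hence constant.
\end{proof}

\begin{proof}[Proof of part 3]
Fix $r\in[1/4,3/4]$. Consider the hard-label rule that, on $\hat x$ and $\hat y$, runs the soft rule with Alice's report $p=r\hat x$ and Bob's forecast $\frac78\hat y$. Let $V_r(\rho)$ be its honest expected price. At $\rho=r$ it coincides with honest play of the soft rule, so $V_r(r)=V(r)$.

For $i\ne t$, apply Lemma~\ref{lem:lie}(a) to this rule at $\rho=r$, with $\G=\{2a(\omega_i+\omega_t)-a^2:|a|\le2\}$. The value rises by
\[
\E\big[(\ell_i+\ell_t)^2-(\ell_i-\ell_t)^2\big]=4\E[\ell_i\ell_t].
\]
By Lemma~\ref{lem:rigid}, this is zero. So $\E s^2=\E\|\ell\|^2\le2L$, and Lemma~\ref{lem:basic} gives $V_r'(r)\le4\sigma\sqrt{2L}$.

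Let $1/4\le r-h<r$. Under $P_r$, Alice can add noise to her signals and imitate an honest seller under $P_{r-h}$. Under $P_{r-h}$, she can report $rx$. Neither lie raises her price, so
\[
0\le V(r)-V(r-h)\le V_r(r)-V_r(r-h)\le4\sigma\sqrt{2L}\,h+O_N(\sigma h^2).
\]
The remainder is uniform in $r$. Indeed, $V_r(\rho)-V(r)=\sum_{x,y}P_\rho(x,y)e_r(x,y)$, where $e_r=\E[\pi-V(r)\mid x,y]$ satisfies $|e_r|\le\sigma/\sqrt{P_r(x,y)}\le4^N\sigma$. Summing over a grid on $[1/4,3/4]$ and letting $h\to0$ gives $\gamma\le2\sigma\sqrt{2L}$.
\end{proof}

\subsection{The matching rules: proof of part 4}

\paragraph{Truthfulness without curiosity} For hard labels, $\E[y_t\mid x]=\Delta x_t+\text{const}$ with $\Delta\ge1/4$. So $\E[\cov(\hat x,y)\mid x]=\Delta\cov(\hat x,x)$, which honesty maximizes by~\eqref{eq:cov}. For soft labels, let Alice's honest forecast on a question be $a$, and let Bob's be $b$. Her signal multiplies the prior law of $b$ by $1+ab$. Her expected score $\E[(1+ab)\ln(1+\hat ab)]$ is concave in $\hat a$, and its derivative at $\hat a=a$ is $\E b=0$. Sampling and centered noise do not change these expectations. All arguments apply equally to Bob.

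\paragraph{Accuracy} Up to an additive constant, $V(\rho)$ is $\rho/2$ for hard labels and $\frac{1+\rho}2\ln(1+\rho)+\frac{1-\rho}2\ln(1-\rho)$ for soft labels. So $\gamma=\Theta(1)$. By bounded differences, $\sigma^2=O(1/m)$ for the open sample, and $\sigma^2=2\eta^2+O(1/N)=\Theta(\eta^2)$ for the noisy price.

\paragraph{The open sample} Whatever Alice reports, her view is equivalent to the sampled questions together with Bob's reports on them. So no lie changes the value of any menu, and $L\le m\ln2$.

\paragraph{Leakage of the noisy price} Two Laplace laws of scale $\eta$ whose centers differ by $a$ have divergence $|a|/\eta+e^{-|a|/\eta}-1\le a^2/(2\eta^2)$. Mutual information is at most the average divergence from any fixed law. Given $x$, the price before noise has variance $O(1/N)$. Hence $L=O(1/(N\eta^2))=O(Q^2/N)$.

\paragraph{Curiosity under the noisy price} Consider hard labels and condition on $x$. For a report $\hat x$, put $d=\hat x-x$ and $v=\cov(d,d)$. The part of the expected price that depends on $\hat x$ is
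\[
\frac\Delta2\cov(\hat x,x)-\frac{\cov(\hat x,\hat x)}{32}=\Big(\frac\Delta2-\frac1{16}\Big)\cov(\hat x,x)+\frac{\cov(x,x)-v}{32}.
\]
By \eqref{eq:cov}, the lie costs at least $v/32$.

Let $S_{\hat x}(y)$ be the price before noise, minus its conditional mean. Alice's view is equivalent to $S_{\hat x}(y)+\xi$. If $f$ is the density of $\xi$, a menu has value
\[
\int\max_u\E\big[u(y)f(z-S_{\hat x}(y))\big]\,dz .
\]
Changing one $y_t$ changes $S_{\hat x}$ by at most $3/N$. Since $\eta\ge N^{-1/2}$, this gives $\|e^{|S_{\hat x}|/\eta}\|_4=O(1)$. The difference $D=S_{\hat x}-S_x$ is the centered version of $\frac12\cov(d,y)$, so $\|D\|_4=O(\sqrt{v/N})$. Moreover,
\[
|f(z-S_{\hat x})-f(z-S_x)|\le f(z)\,\frac{|D|}\eta\,e^{\max(|S_{\hat x}|,|S_x|)/\eta}.
\]
Apply H\"older's inequality with exponents $2,4,4$ and integrate over $z$. For an absolute constant $C_1$, the profit at stake $\lambda$ is at most
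\[
\frac{C_1\lambda}\eta\sqrt{\frac vN}-\frac v{32}.
\]
This is always at most $8C_1^2\lambda^2/(N\eta^2)$, which is the stated bound on the profit. If $v>0$, then at least $N-1$ pairs have $|d_i-d_j|\ge2$. So $v\ge4/N$ and $\sqrt{v/N}\le v/2$. Hence no lie is profitable when $\lambda\le\eta/(16C_1)$. This completes the proof of Theorem~\ref{thm}. \qed

\section{Extension to multiple sellers}\label{sec:ext}

One might hope that additional sellers help, since a price can then be spread over many peers. They do not protect the ground truth from a curious seller.

Let $y$ now denote the ground truth. Let there be any number of other sellers, all honest, whose signals are independent of Alice's given $y$. Keep the law of their signals given $y$ fixed while Alice's quality varies. Define menus, benchmark priors and leakage with respect to this $y$.

Drawing the other reports from $y$ and then running the rule gives Alice a view whose law depends only on her report and $y$. This is a pricing rule in the sense of Section~\ref{sec:model}, and the lower bounds use only Alice's incentives. So parts 1 and 2 of Theorem~\ref{thm} hold with the same constants, for every number of sellers. So does part 3, with the factors $7/8$ and $8/7$ replaced by $1$ in its proof.

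\section{Conclusion and Future Work}\label{sec:conclusion}

SMind aims to reveal only an accurate price and to make honesty optimal. For binary hard labels, a suitable noisy price achieves both against curious sellers whose stakes are of the order of its standard deviation. Beyond that, up to a logarithmic factor, every accurate rule that does not know the prior leaks as much as an open sample, within a constant factor. For soft labels under all admissible priors, this happens at every positive stake.

Three questions remain. First, we do not know whether the factor $\ln(2N/Q^2)$ is needed when $Q=o(\sqrt N)$. In that range, our hard-label bound also needs menus whose payoffs are bounded only in root mean square. Second, our menus are chosen in the worst case, and a designer who knows the sellers' later decisions may do better. Third, our matching rules are analyzed as ideal functionalities, against one lying seller at a time. We have not redone the deposit, rebuttal and coalition analysis of~\cite{kmw} for them.

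\end{document}
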